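# SHARP ERROR ASYMPTOTICS FOR FEYNMAN-KAC TRACKING OF A FAINT RANDOM WALK IN NOISY PLANAR IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A target performs a simple random walk on $\mathbb Z^2$ and is seen through noisy images of the whole lattice, in which it changes the law of one pixel. Let $\chi^2$ be the chi-square divergence between the two pixel laws, assumed distinct and equivalent. We prove that the long-run mean square error of the optimal filter is $(\kappa+o(1))e^{\pi/\chi^2}$ as $\chi\to0$, provided the log-likelihood ratio is uniformly sub-exponential on the scale $\chi$. The constant $\kappa\in(0,\infty)$ is universal. The same scale governs the cost of Monte Carlo filtering. No tracker reading $o(\chi^2e^{\pi/\chi^2})$ pixels per image stays within a constant factor of the optimal error. Over horizons of order $e^{\pi/\chi^2}$, a filter with $N\gg\chi^{-4}e^{\pi/\chi^2}$ particles reproduces the optimal estimate, using either simple random sampling or systematic sampling along a spiral. At a fixed noise level the optimal error remains bounded, but a particle filter of fixed size, with an unbiased selection rule depending only on the weights, loses the target.

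*Keywords:* Feynman-Kac formulae, nonlinear filtering, sequential Monte Carlo, systematic sampling, directed polymers.

*2020 Mathematics Subject Classification:* Primary 60G35, 65C35; Secondary 60K37

## 1. Introduction

Let $(X_k)_{k\ge0}$ be a simple symmetric random walk on $\mathbb Z^2$ with a finitely supported initial law $\nu$, and let $F_0\neq F_1$ be equivalent probability laws on a space of pixel values. At each time $k\ge1$ an image $(Y_k(x))_{x\in\mathbb Z^2}$ is recorded. Given the walk, all pixels are independent, $Y_k(X_k)$ has law $F_1$, and the other pixels have law $F_0$. Write $P$ and $E$ for the resulting law and expectation, and $\mathcal Y_n$ for the $\sigma$-field of the first $n$ images.

Let $Q$ be the law under which all pixels are independent with law $F_0$, independently of the walk. Set $g=dF_1/dF_0$ and $g_k(x)=g(Y_k(x))$. The law $\eta_n$ of $X_n$ given $\mathcal Y_n$ satisfies the Feynman-Kac formula

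$$
\eta_n(f)=\frac{\gamma_n(f)}{Z_n},\qquad
\gamma_n(f)=E_Q\Big(f(X_n)\prod_{k=1}^ng_k(X_k)\Big|\mathcal Y_n\Big),\qquad Z_n=\gamma_n(1).\tag{1}
$$

Here $Z_n$ is the density of $P$ with respect to $Q$ on $\mathcal Y_n$. The optimal estimate of the position and its error are

$$
\hat X_n=E(X_n|\mathcal Y_n),\qquad \Delta_n=X_n-\hat X_n .
$$

Gentil and Rémillard [8] tested systematic sampling selection on the black-and-white version of this model, taken from [9]. In their simulations the error settles at a small value, and they suggested that the particle approximation might be accurate uniformly in time. This raises three questions. Does the optimal error settle? At what level, when the noise is strong? How many particles are needed to reach that level? The images in [8] have a fixed finite size. Since the target spends a vanishing fraction of its time in any finite window, we ask these questions for images of the whole lattice.

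Put $\chi^2=\int(g-1)^2dF_0$. Our main result, Theorem 3.2, states that under the tail condition (3),

$$
\lim_{n\to\infty}E|\Delta_n|^2=(\kappa+o(1))\,e^{\pi/\chi^2}\qquad\text{as }\chi\to0,\tag{2}
$$

where $\kappa\in(0,\infty)$ does not depend on the pixel laws. The rescaled error also has a universal limit law. We do not obtain a closed form for $\kappa$.

We then show that, up to powers of $\chi$, about $e^{\pi/\chi^2}$ particles are necessary to maintain an error of this order. That many suffice over horizons of order $e^{\pi/\chi^2}$, for simple random sampling and for a spatially ordered form of systematic sampling. Uniformity over all times fails for the constant-size selection methods of [8].

Under $Q$, $Z_n$ is the partition function of a directed polymer, and $P$ is the size-biased law used in [4]. Detection of a hidden path was studied in [1]. Tracking has been studied in the physics literature: see [11, 12] for one dimension, and [14] for a renormalization-group treatment of dimensions two and three. The scale $e^{\pi/\chi^2}$ is known from the free energy of the planar polymer [13, 3, 2]. We use two results about that model, both stated in Theorem A.1. One is the convergence to the stochastic heat flow of Caravenna, Sun and Zygouras [5]. The other is the extinction estimate in the preprint of Berger, Caravenna and Turchi [2].

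These results concern pure noise and a fixed background law, and two further steps lead to (2). First, a path drawn from the posterior is shown to meet the true path on the correct time scale, with no logarithmic loss. This allows the limits $n\to\infty$ and $\chi\to0$ to be exchanged. Second, a pixel-by-pixel comparison removes the dependence on the pixel laws. To our knowledge, even the order of magnitude in (2) had not been proved.

Section 2 describes the pixel laws and the particle algorithms. The optimal filter is studied in Section 3, using convergence results established in the appendix. Section 4 compares it with Monte Carlo filters.

## 2. Pixel laws and sampling selection methods

Let $q_k$ be the law of $k$ steps of the walk. We use the standard bounds

$$
\|q_k\|_\infty\le 1/k,\qquad u_k:=\sum_xq_k(x)^2\le\frac1{\pi k},\qquad
P\Big(\max_{j\le k}|X_j-X_0|\ge r\Big)\le4e^{-r^2/(4k)}.
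$$

A superscript, as in $Z_n^\nu$, indicates the initial law. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. When $\chi\le1$, set

$$
T=\lfloor e^{\pi/\chi^2}\rfloor\ge23 .
$$

### 2.1. Faint targets

For $A\ge2$, let $\mathcal C_A$ be the class of pairs $(F_0,F_1)$ with $\chi\le1$ and

$$
\int\exp\Big(\frac{|\log g|}{A\chi}\Big)dF_0\le2.\tag{3}
$$

For black-and-white images, $F_0(\{0\})=p_0$ and $F_1(\{1\})=p_1$, so that

$$
\chi^2=\frac{(p_0+p_1-1)^2}{p_0(1-p_0)}.
$$

Condition (3) then holds with a fixed $A$ when $\chi$ is small and $p_0$ stays in a compact subset of $(0,1)$. It also holds for $F_0=\mathcal N(0,1)$ and $F_1=\mathcal N(\beta,1)$ with $\beta$ small, where $\chi^2=e^{\beta^2}-1$.

We call *reference model* the one in which, under $F_0$, $g=1+\chi\omega$ with $\omega$ uniform on $\{-1,1\}$.

### 2.2. Particle algorithm

Here $\nu=\delta_0$, and the $N$ particles start at $\hat\xi_0^i=0$. Step $k\ge1$ has two parts.

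- (Mutation) Each $\hat\xi_{k-1}^i$ makes an independent random walk step, to a site $\xi_k^i$.
- (Selection) Let $W_k^i=g_k(\xi_k^i)/\sum_jg_k(\xi_k^j)$. The new list $\hat\xi_k$ contains $M_k^i$ copies of $\xi_k^i$, where $\sum_iM_k^i=N$ and $M_k^i$ has conditional mean $NW_k^i$.

Let $\eta_k^N$ be the empirical measure of $\hat\xi_k$, and $\hat X_k^N$ its mean.

In *simple random sampling*, $M_k$ is multinomial. In *systematic sampling*,

$$
M_k^1+\dots+M_k^i=\lfloor N(W_k^1+\dots+W_k^i)+U_k\rfloor,\tag{4}
$$

with $U_k$ uniform on $[0,1)$.

The sites having the parity of $k$ form a square lattice with edge directions $(1,1)$ and $(1,-1)$. Enumerate them along a square spiral $x_1,x_2,\dots$ in that lattice, with $|x_1|\le1$. *Spiral systematic sampling* lists the particles in the order of their sites before applying (4). Spatial ordering of particles is a known device; see [10].

### 2.3. Second moments

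**Lemma 2.1.** *Suppose $\chi\le1$. The sequence $m_n=E_Q(Z_n^{\delta_0})^2$ is nondecreasing, and*

$$
m_n\le\frac{\pi}{\chi^2}e^{3n/T},\qquad
\sum_xE_Q\gamma_n^\nu(x)^2\le2\|\nu\|_\infty m_n,\qquad
E_Q(Z_n^\nu)^2\le1+n\chi^2\|\nu\|_\infty m_n .
$$

*The same holds for any independent weights $g_k(x)$ with mean $1$ and variance $\chi^2$.*

*Proof.* If two paths meet $J$ times during $1,\dots,n$, the product of their weights has mean $(1+\chi^2)^J$. This gives monotonicity. Expanding the power gives, for $b>0$,

$$
m_n\le e^{bn}\sum_{j\ge0}\Big(\chi^2\sum_{k\ge1}e^{-bk}u_k\Big)^j .
$$

Choose $1-e^{-b}=e/T$. Then $b\le3/T$, and the quantity in parentheses is at most $\chi^2(\log T-1)/\pi\le1-\chi^2/\pi$.

For the second bound, reverse both paths from their common endpoint $x$. Bound one factor $\nu$ by $\|\nu\|_\infty$ and sum the other over $x$. The meeting at $x$ contributes $1+\chi^2\le2$.

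For the third, write $(1+\chi^2)^J-1$ as the sum, over meeting times $k$, of $\chi^2(1+\chi^2)^{J_k}$, where $J_k$ counts the later meetings. Two independent walks started from $\nu$ meet at time $k$ with probability at most $\|\nu\|_\infty$. ∎

## 3. Results for the optimal filter

Let $d_2$ be the quadratic Wasserstein distance between laws on $\mathbb R^2$. In its arguments, a random variable stands for its law.

**Theorem 3.1.** *For any distinct equivalent $F_0,F_1$ and any finitely supported $\nu$, there is $a>0$ such that $\sup_nEe^{a|\Delta_n|}<\infty$. Moreover, $\Delta_n$ converges exponentially fast in $d_2$ to a limit $\Delta_\infty$ whose law does not depend on $\nu$.*

**Theorem 3.2.** *There is a law $\Lambda$ on $\mathbb R^2$, with $\kappa=\int|x|^2\Lambda(dx)\in(0,\infty)$, such that for every $A$, as $\chi\to0$ within $\mathcal C_A$,*

$$
d_2\big(\Delta_\infty/\sqrt T,\Lambda\big)\to0 .
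$$

*In particular (2) holds. Furthermore, for $\nu=\delta_0$ and $\chi$ small enough, depending on $A$,*

$$
Ee^{c|\Delta_n|/\sqrt T}\le C,\qquad d_2(\Delta_n,\Delta_\infty)^2\le CTe^{-cn/T},\qquad n\ge0.\tag{5}
$$

**Remark 3.1.** For black-and-white images with $p_0=p_1=p\to1/2$, the limiting mean square error is asymptotic to $\kappa\exp\{\pi p(1-p)/(2p-1)^2\}$. The exponential is about $1.6$ at the value $p=0.9$ used in [8], and about $1.5\times10^8$ at $p=0.6$.

For a given horizon $n$, let $X'=(X'_0,\dots,X'_n)$ be drawn from the law of the path given $\mathcal Y_n$, conditionally independently of $X$. Then $X'$ is itself a random walk started from $\nu$. Put

$$
h_t(\mu)=E_Q(Z_t^\mu)^{1/2},\qquad
\mathcal A_{s,n}=\{X_k\ne X'_k\text{ for all }s<k\le n\}.
$$

**Lemma 3.1.** *For $0\le s\le n$, $P(\mathcal A_{s,n})\le\big(Eh_{n-s}(\eta_s)\big)^{2/3}$.*

*Proof.* Let $L=Z_n/Z_s$, and let $Z_sV$ be the contribution to $Z_n$ of the paths that avoid $X$ during $(s,n]$. Then

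$$
P(\mathcal A_{s,n}|X,\mathcal Y_n)=V/L\le1.
$$

After time $s$ these paths visit only pixels with law $F_0$, whose weights have mean one. Therefore $E(V|X,\mathcal Y_s)\le1$. By Hölder's inequality,

$$
E(V/L)\le E(V^{1/3}L^{-1/3})\le(EL^{-1/2})^{2/3}.
$$

Finally, $EL^{-1/2}=E_Q(Z_sL^{1/2})=E_Q(Z_sh_{n-s}(\eta_s))=Eh_{n-s}(\eta_s)$. ∎

For an integer $\ell\ge1$, an *$\ell$-square* is a square of $\lceil\sqrt\ell\rceil\times\lceil\sqrt\ell\rceil$ sites. Tile $\mathbb Z^2$ by $\ell$-squares $B$, and set $S(\mu)=\sum_B\mu(B)^{1/2}$. The next lemma is the usual coarse-graining of fractional moments [6, 13, 2].

**Lemma 3.2.** *There is an absolute $\varepsilon_0>0$ with the following property. If*

$$
h_\ell(\mu)\le\varepsilon_0\quad\text{for every probability }\mu\text{ carried by an }\ell\text{-square},\tag{6}
$$

*then $h_t(\mu)\le2^{-\lfloor t/\ell\rfloor}S(\mu)$ for every $t$ and every probability $\mu$.*

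*Proof.* If $\mu$ is carried by a tile $B_0$, then (6) and Jensen's inequality give

$$
E_QS(\gamma_\ell^\mu)\le\sum_B\min\big(\varepsilon_0,\,2e^{-\operatorname{dist}(B_0,B)^2/(8\ell)}\big).
$$

For $\varepsilon_0$ small this is at most $1/2$, whatever $\ell$. Splitting a general $\mu$ over the tiles and using subadditivity of the square root yields $E_QS(\gamma_\ell^\mu)\le S(\mu)/2$. Iterating, $h_{k\ell}(\mu)\le E_QS(\gamma_{k\ell}^\mu)\le2^{-k}S(\mu)$. Since $Z_t$ is a $Q$-martingale, $h_t$ is nonincreasing in $t$. ∎

**Proposition 3.1.** *Assume (6), and let $\nu$ be carried by an $\ell$-square. There is a law of $\Delta_\infty$, not depending on $\nu$, such that for all $n$,*

$$
Ee^{c|\Delta_n|/\sqrt\ell}\le Ee^{c|X_n-X'_n|/\sqrt\ell}\le C,\qquad
d_2(\Delta_n,\Delta_\infty)^2\le C\ell e^{-cn/\ell}.\tag{7}
$$

*Proof.* Fix $n_0$ and put $H=\max_{s\le n_0}ES(\eta_s)$. Then $1\le H<\infty$, because each $\eta_s$ is carried by a deterministic finite set. We first bound $H$ by an absolute constant.

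Take a horizon $n\le n_0$, and set $D=|X_n-X'_n|/\sqrt\ell$. If $k\ell\le n$, Lemmas 3.1 and 3.2 show that the two paths meet during the last $k\ell$ steps, except with probability at most $(2^{-k}H)^{2/3}$. If $k\ell>n$, use instead $|X_0-X'_0|\le2\sqrt\ell$. Outside the exceptional event, $D>k+2$ forces one of the paths to be farther than $k\sqrt\ell/2$ from its endpoint at some time in $[(n-k\ell)^+,n]$. Both paths are random walks, so

$$
P(D>k+2)\le(2^{-k}H)^{2/3}+8e^{-k/16},\qquad k\ge1.\tag{8}
$$

Bounding this probability by one for $k\le C(1+\log H)$ gives $E(1+D)^3\le C(1+\log H)^3$.

For any site $y$, the Cauchy-Schwarz inequality with the summable weights $(1+\operatorname{dist}(y,B)/\sqrt\ell)^{-3}$ gives

$$
S(\eta_n)^2\le C\sum_x\big(1+|x-y|/\sqrt\ell\big)^3\eta_n(x).
$$

Average over $y$ with law $\eta_n$ and take expectations. The result is $H^2\le C(1+\log H)^3$, so $H\le C$, whatever $n_0$.

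The first part of (7) now follows from (8) and Jensen's inequality. The two lemmas also give

$$
P(\mathcal A_{n-t,n})\le Ce^{-ct/\ell},\qquad0\le t\le n.\tag{9}
$$

Next let $s=n-t$ and $e(x)=E(X_n|\mathcal Y_n,X_s=x)$. By the Markov property and translation invariance, $X_n-e(X_s)$ has the law of $\Delta_t^{\delta_0}$. Exchanging the two paths after their first meeting in $(s,n]$ preserves their joint posterior law. Hence

$$
e(X_s)-e(X'_s)=E\big((X_n-X'_n)\mathbf 1_{\mathcal A_{s,n}}\big|\mathcal Y_n,X_s,X'_s\big).
$$

Using Jensen's inequality, Cauchy-Schwarz and (9),

$$
d_2(\Delta_n^\nu,\Delta_t^{\delta_0})^2\le E|e(X_s)-\hat X_n|^2
=\tfrac12E|e(X_s)-e(X'_s)|^2\le C\ell e^{-ct/\ell}.
$$

With $\nu=\delta_0$, this shows that $(\Delta_t^{\delta_0})$ is Cauchy for $d_2$ and converges at the stated rate. With $t=n$, it gives the same conclusion for general $\nu$. ∎

*Proof of Theorem 3.1.* By Corollary A.1(i), condition (6) holds for all large $\ell$. Choose $\ell$ so large that $\nu$ is also carried by an $\ell$-square, and apply Proposition 3.1. ∎

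*Proof of Theorem 3.2.* By Corollary A.1(ii), there is an absolute integer $K\ge16$ such that (6) holds with $\ell=KT$ once $\chi$ is small. Proposition 3.1 then gives (5), both for $\delta_0$ and for the initial law $\nu_T$ of Appendix A.

Take $\nu=\nu_T$, fix $t>0$ and $\theta\in\mathbb R^2$, and put $n=\lfloor tT\rfloor$. By (1),

$$
Ee^{i\theta\cdot\Delta_n/\sqrt T}=E_Q\big(Ue^{-i\theta\cdot V/Z_n}\big),\qquad
U=\gamma_n\big(e^{i\theta\cdot x/\sqrt T}\big),\quad V=\gamma_n\big(x/\sqrt T\big).
$$

By Corollary A.1(iii), $(Z_n,U,V)$ converges in law under $Q$, to a limit that is the same for every sequence of pixel laws in $\mathcal C_A$ and every $A$. The map $(z,u,v)\mapsto ue^{-i\theta\cdot v/z}$, extended by $0$ at $z=0$, is continuous on the closed set $\{|u|\le z\}$. It is bounded by $z$, and $Z_n$ is bounded in $L^2(Q)$ by Lemma 2.1. So the characteristic functions converge. With the exponential moment in (5), it follows that $\Delta_n/\sqrt T$ converges in $d_2$ to a universal law $\Lambda_t$.

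The second bound in (5) now gives

$$
\limsup_{\chi\to0}d_2\big(\Delta_\infty/\sqrt T,\Lambda_t\big)\le Ce^{-ct}.
$$

Thus $(\Lambda_t)$ is Cauchy as $t\to\infty$, and $\Delta_\infty/\sqrt T$ converges to its limit $\Lambda$. In particular $\kappa<\infty$. Positivity of $\kappa$ follows from the case $N=\infty$ of Theorem 4.1, whose proof does not use this section. ∎

## 4. Comparison with Monte Carlo filters

Throughout this section, $\nu=\delta_0$.

### 4.1. A necessary number of particles

An *$N$-pixel tracker* reads image $k$ only on a set $R_k$ of at most $N$ sites. It chooses $R_k$ using its readings of earlier images and an independent source of randomness. Let $\mathcal H_k$ be generated by that source and the readings up to time $k$. A filter with $N$ particles is such a tracker, whatever its selection method. The optimal filter corresponds to $N=\infty$.

**Theorem 4.1.** *There are absolute constants $c,\chi_0>0$ such that, if $\chi\le\chi_0$ and $1\le N\le\infty$, any $\mathcal H_k$-measurable estimates $\tilde X_k$ of an $N$-pixel tracker satisfy*

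$$
\liminf_{n\to\infty}\frac1n\sum_{k=1}^nE|X_k-\tilde X_k|^2\ge c\,T\max\Big(1,\frac{\chi^2T}{N}\Big).
$$

*Proof.* Put $\tilde\gamma_k=E_Q(\gamma_k|\mathcal H_k)$, $\tilde Z_k=\tilde\gamma_k(1)$ and $a_k=\tilde\gamma_{k-1}*q_1$. Then

$$
\tilde\gamma_k(x)=a_k(x)+(g_k(x)-1)a_k(x)\mathbf 1_{R_k}(x),\tag{10}
$$

and $\tilde\eta_k=\tilde\gamma_k/\tilde Z_k$ is the law of $X_k$ given $\mathcal H_k$.

*Step 1: information accumulates slowly.* Let $z_k=E_Q\tilde Z_k^2$ and $v_k=E_Q\sum_{x\in R_k}a_k(x)^2$, so that $z_k=z_{k-1}+\chi^2v_k$. Suppose $N<\infty$, and set $r=\lfloor T/e^2\rfloor\ge T/10$. For $k>r$, iteration of (10) gives

$$
a_k=\tilde\gamma_{k-r}*q_r+\sum_{k-r<j<k}\ \sum_{y\in R_j}(g_j(y)-1)a_j(y)q_{k-j}(\cdot-y).
$$

The first term is at most $\tilde Z_{k-r}/r$ at each site. The remaining terms are orthogonal, so the mean squared $\ell^2(\mathbb Z^2)$ norm of their sum is $\chi^2\sum_{k-r<j<k}v_ju_{k-j}$. Moreover,

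$$
\chi^2\sum_{1\le j<r}u_j\le\chi^2(1+\log r)/\pi\le1-\chi^2/\pi .
$$

Minkowski's inequality yields

$$
\sqrt{v_k}\le\frac{\sqrt{Nz_{k-1}}}{r}+\Big(1-\frac{\chi^2}{2\pi}\Big)\max_{j<k}\sqrt{v_j}.
$$

Since $z_k$ is nondecreasing, induction gives

$$
v_k\le\max\big(4\pi^2\chi^{-4}r^{-2}Nz_{k-1},\,v_1,\dots,v_r\big).
$$

This bounds the exponential growth rate of $z_k$. Also $z_k\le m_k$ for every $N\le\infty$. Put $I_k=E\log\tilde Z_k$. By Jensen's inequality $I_k\le\log z_k$, so

$$
\limsup_{k\to\infty}\frac{I_k}k\le b:=\min\Big(\frac3T,\frac{400\pi^2N}{\chi^2T^2}\Big).\tag{11}
$$

*Step 2: moving the filter requires information.* Condition on $\mathcal H_{k-1}$ and put $\mu=\tilde\eta_{k-1}*q_1$. For real $f$ with $|f|\le1$ and $\mu(f)=0$, let

$$
V_f=\sum_{x\in R_k}(g_k(x)-1)\mu(x)f(x),\qquad L=1+V_1=\tilde Z_k/\tilde Z_{k-1}.
$$

Then $\tilde\eta_k(f)=V_f/L$ and $|V_f|\le L$. The function $\psi(u)=u^2/(1+|u|)$ is even and convex, with $\psi(2u)\le4\psi(u)$. Separating the cases $L\ge1/2$ and $L<1/2$ gives

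$$
V_f^2/L\le3\psi(V_f)+3\psi(L-1).
$$

On functions $h$ with values in $[0,1]$, the convex functional $E_Q\psi(V_h)$ is maximal at an indicator. By Jensen's inequality it is therefore maximal at $h=1$. Writing $f=f^+-f^-$, we obtain $E_Q\psi(V_f)\le4E_Q\psi(L-1)$. Finally, $\psi(L-1)\le2(L\log L-L+1)$. Altogether,

$$
E_Q(V_f^2/L)\le30E_Q(L\log L).
$$

The conditional density of $P$ with respect to $Q$ is $L$. Centering, and treating real and imaginary parts separately, we conclude that for any complex $f$ with $|f|\le1$,

$$
E\big|\tilde\eta_k(f)-(\tilde\eta_{k-1}*q_1)(f)\big|^2\le240(I_k-I_{k-1}).\tag{12}
$$

*Step 3: conclusion.* Let $t=\lfloor1/(480b)\rfloor$, which is positive if $\chi_0$ is small. For $n\ge t$, consider the martingale

$$
\zeta_k=E\big(e^{2iX_n^{(1)}/\sqrt t}\big|\mathcal H_k\big)
=\cos^{2(n-k)}(t^{-1/2})\,\tilde\eta_k\big(e^{2ix^{(1)}/\sqrt t}\big),
$$

where $x^{(1)}$ is the first coordinate. We have $|\zeta_{n-t}|^2\le e^{-2}$ and $|\zeta_n|^2\ge1-(4/t)\operatorname{Var}(X_n^{(1)}|\mathcal H_n)$. By (12) and orthogonality of the increments,

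$$
E|X_n-\tilde X_n|^2\ge\frac t4\big(1-e^{-2}-240(I_n-I_{n-t})\big).
$$

Average over $n$ and use (11). The lower limit is at least $t/12\ge c/b$. ∎

### 4.2. A sufficient number of particles

**Theorem 4.2.** *Use simple random sampling or spiral systematic sampling. Fix $t>0$ and put $n=\lfloor tT\rfloor$. If $\chi\to0$ and $N\chi^4/T\to\infty$, then $(\hat X_n^N-\hat X_n)/\sqrt T\to0$ in $P$-probability.*

*Proof.* We work under $Q$, and constants may depend on $t$. Set

$$
Z_k^N=\prod_{j=1}^k\frac1N\sum_ig_j(\xi_j^i).
$$

Let $f$ be bounded by $1$, with Lipschitz constant at most $T^{-1/2}$. Define $G_n=f$ and $G_{k-1}=q_1*(g_kG_k)$. The field $G_k$ depends only on images after time $k$. It satisfies $E_Q|G_k(x)|\le1$ and $E_QG_k(x)^2\le m_n\le C\chi^{-2}$.

As in [7], $\mathcal M_k=Z_k^N\eta_k^N(G_k)$ is a martingale given all the images, with $\mathcal M_0=\gamma_n(f)$. Its $k$th increment is the sum of the two orthogonal terms

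$$
\frac{Z_{k-1}^N}N\sum_i\big((g_kG_k)(\xi_k^i)-G_{k-1}(\hat\xi_{k-1}^i)\big)
\quad\text{and}\quad
\frac{Z_k^N}N\,\sigma(G_k),\tag{13}
$$

where $\sigma=\sum_i(M_k^i-NW_k^i)\delta_{\xi_k^i}$.

Let $\rho^2=12n\log N$, and let $\tau$ be the first time a selected particle lies outside the ball of radius $\rho$ about the origin. On $\{\tau=k\}$, $\eta_k^N$ gives mass at least $1/N$ to the outside of that ball. Also, $Z^N_k$ is a $Q$-martingale, and $E_Q(Z_k^N\eta_k^N)=q_k$. Hence

$$
E_Q|\mathcal M_n-\mathcal M_{n\wedge\tau}|\le2\sum_{k\le n}E_Q(Z_k^N\mathbf 1_{\tau=k})
\le2N\sum_{k\le n}Q(|X_k|>\rho)\le\frac{8n}{N^2}\to0.\tag{14}
$$

Let $s=\max_{k\le n}E_Q((Z_k^N)^2\mathbf 1_{\tau\ge k})$, which is finite. We claim that each term in (13), restricted to $\{\tau\ge k\}$, has mean square at most $Cs\chi^{-2}/N$. For the mutation term, and for selection by simple random sampling, this follows from conditional independence of the draws and the bound on $E_QG_k(x)^2$.

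Consider spiral systematic sampling. On $\{\tau\ge k\}$, all mutated particles lie among the first $J\le CT\log N$ sites of the spiral. By (4) and summation by parts,

$$
\sigma=\sum_{j<J}D_j(\delta_{x_j}-\delta_{x_{j+1}}),\qquad|D_j|\le1.
$$

Thus $|\sigma(q_{n-k}*f)|\le\sqrt2J/\sqrt T$. Since the spiral uses each edge at most once, we can also write

$$
\sigma=\sum_{v\in\{(1,1),(1,-1)\}}\big(\sigma_v-\sigma_v(\cdot-v)\big),\qquad\sum_v\|\sigma_v\|_2^2\le J.
$$

The Fourier transform of $q_1$ is $\hat q_1(\theta)=\prod_v\cos(\theta\cdot v/2)$, so $|1-e^{i\theta\cdot v}|^2\le4(1-\hat q_1(\theta)^2)$. Parseval's identity gives $\sum_{l\ge1}\|\sigma*q_l\|_2^2\le8J$. Now use the orthogonal expansion

$$
G_k=q_{n-k}*f+\sum_{l=k+1}^nq_{l-k}*\big((g_l-1)G_l\big).
$$

Given the images and particles up to time $k$, the mean square of $\sigma(G_k)$ is at most

$$
2J^2/T+8\chi^2m_nJ\le CT\log^2N\le CN,
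$$

where the last step uses $N\ge\chi^{-4}T$. This proves the claim.

Summing over $k$,

$$
E_Q(\mathcal M_{n\wedge\tau}-\mathcal M_0)^2\le Cs\chi^{-2}T/N.\tag{15}
$$

The same bound holds for shorter horizons, with the same $\tau$. Applying it with $f=1$ at each horizon gives $s\le m_n+Cs\chi^{-2}T/N$. Hence $s\le C\chi^{-2}$, and the right side of (15) tends to zero. With (14),

$$
E_Q|Z_n^N\eta_n^N(f)-\gamma_n(f)|\to0.
$$

This extends to the coordinates of $x/\sqrt T$ by truncation, since both random measures have mean $q_n$. Dividing by $Z_n$ turns convergence in $L^1(Q)$ into convergence in $L^1(P)$. Thus $Z_n^N/Z_n\to1$ and $((Z_n^N/Z_n)\hat X_n^N-\hat X_n)/\sqrt T\to0$ in $P$-probability. As $\hat X_n/\sqrt T$ is tight, the result follows. ∎

**Remark 4.1.** The particle numbers in Theorems 4.1 and 4.2 differ by a power of $\chi$, that is, a power of $\log T$. Theorem 4.1 applies to systematic sampling in any order. We have not proved Theorem 4.2 for the unsorted order used in [8].

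### 4.3. Long horizons

**Theorem 4.3.** *Fix $N$ and distinct equivalent $F_0,F_1$. In the algorithm of Section 2.2, suppose that the conditional law of the list of selected indices is a fixed function of the weight vector. Then $|\hat X_n^N-X_n|\to\infty$ in probability. Moreover, there is $a>0$, depending only on $F_0,F_1$, such that*

$$
\liminf_{n\to\infty}\ \sup_{|f|\le1}E\big(\eta_n^N(f)-\eta_n(f)\big)^2\ge a.
$$

The hypothesis covers simple random sampling, remainder stochastic sampling and unsorted systematic sampling, as described in [8].

*Proof.* Constants may depend on $N,F_0,F_1$. Say that the system *collapses* when all selected particles share a site. Choose $\delta>0$ such that $\{g\ge1+\delta\}$ and $\{g\le1\}$ have positive probability under both pixel laws.

From any configuration, pick an occupied site with maximal first coordinate, and call its $j$ particles leaders. With probability bounded below, the leaders step right and the others step left, the leaders find $g\ge1+\delta$, and the others find $g\le1$. If $j<N$, the leaders then have on average at least $Nj(1+\delta)/(N+j\delta)>j$ offspring. So their number increases with probability bounded below. Repeating this, a collapse occurs within $N$ steps with probability at least $c$. Waiting times for a collapse therefore have uniform exponential tails, with or without a target in the images. In particular, the diameter of the particle cloud is tight.

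Let $\Xi_j$ be the common site minus the target position at the $j$th collapse. This is an irreducible Markov chain on the even sublattice, and its increments have uniform exponential tails. If the target's pixels were replaced by background pixels, an increment would be symmetric, by reflection. Starting from $x$, the two evolutions can be coupled to agree before time $|x|/2$. Hence $|E_x(\Xi_1-x)|\le Ce^{-c|x|}$.

The function $V(x)=(1+|x|^2)^{1/2}$ is $1$-Lipschitz, and its Hessian is at least $V(x)^{-3}$ times the identity. The increment equals $(2,0)$ with probability at least $4^{-N-1}$. So, outside some ball,

$$
E_xV(\Xi_1)-V(x)\ge cV(x)^{-3}-Ce^{-c|x|}\ge0.
$$

If the hitting time of that ball from an exterior point $x$ had finite mean, optional stopping would bound $V(x)$ by the maximum of $V$ on the ball, which is false. Thus $\Xi$ is not positive recurrent.

The chain $(\hat\xi_n^i-X_n)_{i\le N}$ is irreducible on the states reachable from $0$, and its return time to $0$ is at least that of $\Xi$. The probability of each of its states therefore tends to zero. Since the diameter is tight, both $\min_i|\hat\xi_n^i-X_n|$ and $|\hat X_n^N-X_n|$ tend to infinity in probability.

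By (7), there is $\rho$, depending only on the pixel laws, such that $\eta_n$ gives mass at least $1/2$ to the ball of radius $\rho$ about $X_n$ with probability at least $1/2$. With probability tending to one, that ball contains no particle. Hence $\liminf_nE\sum_x(\eta_n^N(x)-\eta_n(x))^2\ge a$, with $a>0$ depending only on $\rho$. This expectation is the average of $E(\eta_n^N(f)-\eta_n(f))^2$ over independent uniform signs $f(x)$. ∎

## Appendix A. Convergence results for the unnormalized filter

All laws in this appendix are taken under $Q$. Fix a continuous probability density $\varphi$ carried by the unit disc. Let $\nu_T$ be the law of the even site nearest to $\sqrt T\,V$, where $V$ has density $\varphi$. Then $\|\nu_T\|_\infty\le C/T$.

**Theorem A.1** ([5, Theorem 1.1] and [2, Theorem 2.2]). *The following statements hold in the reference model.*

*(i) Let $t>0$, and let $\psi_1,\dots,\psi_d$ be continuous with compact support. As $\chi\to0$, the vector $\big(\gamma^{\nu_T}_{\lfloor tT\rfloor}(\psi_j(\cdot/\sqrt T))\big)_{j\le d}$ converges in law.*

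*(ii) If $\chi\le1/2$ and the probability $\mu$ is carried by $\{|x|\le\sqrt n\}$, then $E_Q(Z_n^\mu\wedge1)\le Ce^{-cn/T}$.*

To match the notation of these papers, write $1+\chi\omega=e^{\beta\omega}/\cosh\beta$ with $\chi=\tanh\beta$. One has $\pi\sum_{k=1}^nu_k=\log n+\alpha+o(1)$ for an absolute constant $\alpha$. Therefore

$$
\chi^2\sum_{k=1}^Tu_k=1+\frac{\alpha+o(1)}{\log T}.
$$

This is the critical window of [5], with length $T$ and parameter $\alpha$. The quantity $e^{\vartheta(n,\beta)}$ of [2] is comparable to $n/T$. The rounding conventions in [5] add or remove a bounded number of images and average $\psi_j$ over lattice cells. Both changes vanish in $L^1(Q)$, by Lemma 2.1 and uniform continuity.

Since $Z=(Z\wedge1)(Z\vee1)$, part (ii) and Cauchy-Schwarz give, under the same assumptions,

$$
h_n(\mu)\le Ce^{-cn/T}.\tag{16}
$$

The next theorem transfers these facts to $\mathcal C_A$. It uses Lindeberg's replacement method, which in [5] is applied to coarse-grained variables. Here it is applied directly to the pixels.

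**Theorem A.2.** *Fix $A,D,t$ and a continuous function $\Phi$ on $\mathbb R^{d+1}$ with at most linear growth. Let $n\le tT$, let $\nu$ be finitely supported with $\|\nu\|_\infty\le D/T$, and let $|f_1|,\dots,|f_d|\le1$. For a model in $\mathcal C_A$, put*

$$
\Gamma=\big(Z_n^\nu,\gamma_n^\nu(f_1),\dots,\gamma_n^\nu(f_d)\big),
$$

*and let $\Gamma^{\rm ref}$ be the same vector in the reference model with the same $\chi$. Then $E_Q\Phi(\Gamma)-E_Q\Phi(\Gamma^{\rm ref})\to0$ as $\chi\to0$, uniformly in the model, $n$, $\nu$ and the $f_j$.*

*Proof.* Constants may depend on $A,D,t,\Phi$. Both vectors are bounded in $L^2$ by Lemma 2.1, so we may assume that $\Phi$ is smooth with compact support. For small $\chi$, both models satisfy (3). Taylor expansion in $\log g$, together with $E_Qg=1$, gives

$$
E_Qg^6\le1+C\chi^2,\qquad E_Qg^{-2}\le1+C\chi^2,\qquad E_Q\frac{|g-1|^3}{g\wedge1}\le C\chi^3.\tag{17}
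$$

Replace the finitely many relevant weights one at a time. Lemma 2.1 applies at every intermediate stage. Consider the weight $g$ at $(k,x)$, and mark by a circle the quantities obtained on setting it to $1$. Then

$$
\Gamma=\Gamma^\circ+(g-1)\mathbf a,
$$

with $(\Gamma^\circ,\mathbf a)$ independent of $g$. The first coordinate $a$ of $\mathbf a$ is the contribution to $Z^\circ$ of the paths through $(k,x)$. It bounds the other coordinates in absolute value, and $a\le Z^\circ$.

On the segment from $\Gamma^\circ$ to $\Gamma$, the first coordinate is at least $Z^\circ(g\wedge1)$. As $\Phi$ has compact support, the remainder in its second-order Taylor expansion is at most

$$
C\,\frac{|g-1|^3}{g\wedge1}\,\frac{a^3}{Z^\circ}.
$$

The first two moments of $g$ agree in the two models. So the replacement changes the expectation by at most $C\chi^3E_Q(a^3/Z^\circ)$.

Let $r=\lfloor\chi^{-2}\rfloor$, and suppose first that $r<k\le n-r$. Cut the paths at times $k-r$ and $k+r$:

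$$
Z^\circ=\sum_{y,z}\gamma_{k-r}(y)\,b(y,z)\,G(z),\qquad
a=\sum_{y,z}\gamma_{k-r}(y)\,b_x(y,z)\,G(z).
$$

Here $b(y,z)$ is the total weight of the middle portions from $y$ to $z$, and $b_x(y,z)$ is the part due to those passing through $(k,x)$. The factor $G(z)$ is the total weight of the final portions, and $E_QG(z)^2\le m_n$. The three factors involve disjoint sets of images and are independent. Jensen's inequality for the power $3/2$, under the probabilities $\gamma_{k-r}(y)b(y,z)G(z)/Z^\circ$, gives

$$
\Big(\frac{a^3}{Z^\circ}\Big)^{1/2}\le\sum_{y,z}\gamma_{k-r}(y)\,\frac{b_x(y,z)^{3/2}}{b(y,z)^{1/2}}\,G(z),\tag{18}
$$

where terms with $b_x=0$ are omitted.

Write $b_x(y,z)=q_r(x-y)q_r(z-x)w$ and $b(y,z)=q_{2r}(z-y)w'$. Each of $w,w'$ is an average of products of at most $2r$ independent weights. By Jensen's inequality and (17),

$$
E_Q(w^3/w')\le\big(E_Qw^6\,E_Qw'^{-2}\big)^{1/2}\le(1+C\chi^2)^{2r}\le C.
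$$

Minkowski's inequality in (18) then yields

$$
\big(E_Q(a^3/Z^\circ)\big)^{1/2}\le C\sqrt{m_n}\sum_y\|\gamma_{k-r}(y)\|_{L^2(Q)}\,\lambda(x-y),\tag{19}
$$

where

$$
\lambda(y)=\sum_zq_r(y)q_r(z)\Big(\frac{q_r(y)q_r(z)}{q_{2r}(y+z)}\Big)^{1/2}.
$$

The right side of (19) is the same at every stage of the replacement.

The ratio in the definition of $\lambda$ is at most $1$. By Stirling's formula, $q_r(y)$ is comparable to $r^{-1}e^{-|y|^2/r}$ at sites of the right parity with $|y|\le2r^{2/3}$. The ratio is therefore at most $C/r$ when $|y|,|z|\le r^{2/3}$. The other pairs have total probability at most $Ce^{-cr^{1/3}}$. Hence $\sum_y\lambda(y)\le Cr^{-1/2}$. By (19), Young's convolution inequality and Lemma 2.1,

$$
\sum_xE_Q(a^3/Z^\circ)\le Cr^{-1}m_n^2\|\nu\|_\infty\le\frac{C}{\chi^2T}.
$$

For the at most $2r$ remaining values of $k$, use $a^3/Z^\circ\le a^2$. Cutting the paths at time $k$ and applying Lemma 2.1 gives $\sum_xE_Qa^2\le2m_n^2\|\nu\|_\infty\le C\chi^{-4}/T$.

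The total change is thus at most $C\chi^3(\chi^{-2}+\chi^{-6}/T)$, which tends to zero. ∎

**Corollary A.1.**

*(i) For any distinct equivalent $F_0,F_1$, condition (6) holds for all sufficiently large $\ell$.*

*(ii) There is an absolute integer $K\ge16$ such that, for each $A$, condition (6) holds with $\ell=KT$ for all models in $\mathcal C_A$ with sufficiently small $\chi$.*

*(iii) The convergence in Theorem A.1(i) holds as $\chi\to0$ within $\mathcal C_A$, for all continuous $\psi_j$ with at most linear growth. The limit does not depend on the pixel laws.*

*Proof.* (i) Choose a set $B$ with $F_1(B)>F_0(B)$, and a small $\varepsilon>0$. Given a pixel value $y$, draw a sign $\omega$ that equals $1$ with probability $\frac12+\varepsilon(\mathbf 1_B(y)-F_0(B))$. Do this independently at every pixel. Under $Q$ the signs are uniform, and

$$
E_Q(g|\omega)=1+\chi'\omega,\qquad\chi'=2\varepsilon(F_1(B)-F_0(B)).
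$$

The conditional expectation of $Z_\ell^\mu$ given the signs is therefore the partition function of a reference model. By Jensen's inequality, $h_\ell(\mu)$ is at most its value in that model. For large $\ell$, a translate of any $\ell$-square lies in $\{|x|\le\sqrt\ell\}$, and (16) applies.

(ii) Let $\mu$ be carried by a $KT$-square, and let $\upsilon$ be uniform on a $T$-square. The functional $h_\ell$ is concave and translation invariant, so $h_\ell(\mu)\le h_\ell(\mu*\upsilon)$. We have $\|\mu*\upsilon\|_\infty\le1/T$. For $K\ge16$ and large $T$, a translate of $\mu*\upsilon$ is carried by $\{|x|\le\sqrt{KT}\}$. Theorem A.2 with $\Phi(z)=\sqrt{|z|}$, followed by (16), gives

$$
h_{KT}(\mu)\le Ce^{-cK}+o(1),
$$

uniformly in $\mu$ and in the model. Choose $K$ so that $Ce^{-cK}<\varepsilon_0$.

(iii) For compactly supported functions, combine Theorems A.1(i) and A.2. In general, cut off $\psi_j$ continuously outside the ball of radius $R$. With $n=\lfloor tT\rfloor$, this changes $\gamma_n(\psi_j(\cdot/\sqrt T))$ in $L^1(Q)$ by at most a constant times

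$$
E_Q\big((1+|X_n|/\sqrt T)\,\mathbf 1_{|X_n|>R\sqrt T}\big).
$$

This tends to zero as $R\to\infty$, uniformly in $T$. ∎
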